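# On the Worst Case of Cyclic Block Coordinate Descent with Arbitrary Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the tuning of step sizes can improve Cyclic Coordinate Descent (CCD) on coordinate-wise smooth convex functions. Kamri, Glineur, Hendrickx and Necoara proved that the worst case of $K$ cycles over $p$ blocks is at least $p$ times that of $pK$ gradient steps. For well-chosen steps their bound is below $1/(4K)$, and for long-step schedules it falls to order $p^{-0.27}K^{-1.27}$. We prove a lower bound of order $p/K$ for all constant block step sizes, even when they are multiplied by an arbitrary cycle-dependent factor. For $K\le p$, the same order holds for every nonnegative schedule. A linear warm-up attains $10p/K$, so both results are optimal. We also show that every schedule with relative steps at least $\eta\ge C/p$, however long, has worst case at least $c\,pK^{-C/(p\eta)}$. For $\eta\le1$, this exponent is optimal up to a constant factor.

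## 1 Introduction

Block coordinate descent methods modify one block of variables at a time, which makes their iterations cheap. The simplest of them, Cyclic Coordinate Descent (CCD), visits $p$ blocks in a fixed order and takes a partial gradient step on each. Its only parameters are the step sizes, so it is natural to ask for the best guarantee that they can provide.

Let $\mathcal W$ be the worst-case objective gap after $K$ cycles, divided by the squared initial distance to a minimizer. For one constant step size per block, Kamri, Glineur, Hendrickx and Necoara [6, Theorem 3.2] proved that
$$\mathcal W\ \ge\ p\,\mathcal W^{GD}(pK), \tag{1}$$
where $\mathcal W^{GD}(pK)$ is the worst case of gradient descent with the same $pK$ steps. Their proof also applies to time-varying steps. The right-hand side of (1) becomes small when the steps are tuned. This paper gives stronger bounds, which hold uniformly over the step sizes.

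**Related work.** With unit steps, the right-hand side of (1) equals $p/(4pK+2)$ [3]. Silver step sizes accelerate $n$ steps of gradient descent to the rate $n^{-\varrho}$, where $\varrho=\log_2(1+\sqrt2)\approx1.27$ [1]. A series of lower bounds [8, 13, 5] led to the proof by Jeong and Hong [4] that this rate is optimal. Over all schedules, (1) therefore yields the order $p(pK)^{-\varrho}$. Applying [4] to a function of a single block yields $K^{-\varrho}$. Neither bound grows with $p$.

For CCD, the $O(1/K)$ upper bounds of [2, 10] use the radius of a level set in place of the initial distance. Sun and Ye [11] showed that, with unit steps on quadratics, the cyclic order can be slower than the random order by a factor of order $p^2$. Their theorem concerns that particular choice of steps. Peng and Yin [9] obtained acceleration by tuning the steps on certain two-block least-squares problems. From experiments with two blocks, Kamri, Hendrickx and Glineur [7, Conjecture 5.1] conjectured that optimized steps make CCD faster than $O(1/K)$.

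**Contributions and Paper Organization.** Section 2 fixes the notation. Throughout, $c$ and $C$ denote positive absolute constants, which we have not optimized.

(i) In Section 3.1 we prove $\mathcal W\ge cp/K$ for all $p\ge2$, all $K$ and all constant block step sizes. This improves the step-independent consequence of (1) by a factor of order $p$. The bound persists when the steps are multiplied by any cycle-dependent factor, so such schedules cannot accelerate CCD.

(ii) In Section 3.2 we prove $\mathcal W\ge c\min\{p/K,(p/K)^{3/2}\}$ for every nonnegative schedule. For $K\le p^6$, this exceeds both bounds derived above from [4] by a power of $p$.

(iii) In Section 3.3 we prove $\mathcal W\ge c\,pK^{-C/(p\eta)}$ for all $K$ and every schedule with relative steps at least $\eta\ge C/p$. The steps may be unbounded and may depend arbitrarily on the block, the cycle and the horizon.

(iv) In Section 4 we give upper bounds. They show that (i) is sharp, that (ii) is sharp for $K\le p$, and that the exponent in (iii) has the right order for $\eta\le 1$.

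We do not determine the optimal rate over all schedules when $K\gg p$. In particular, we rule out the acceleration conjectured in [7] only for the schedules in (i) and (iii).

## 2 Preliminaries

### 2.1 Coordinate-wise smooth functions and step-size schedules

We write $x=(x^{(1)},\dots,x^{(p)})$ and denote by $\nabla^{(\ell)}f$ the partial gradient along block $\ell$.

**Definition 2.1.** For $\mathbf L\in(0,\infty)^p$, the class $\mathcal F^{\rm coord}_{0,\mathbf L}$ consists of the differentiable convex functions, with blocks of any finite dimensions, such that each $\nabla^{(\ell)}f$ is $L_\ell$-Lipschitz in $x^{(\ell)}$. We set $\|x\|_{\mathbf L}^2=\sum_\ell L_\ell\|x^{(\ell)}\|^2$.

A *schedule* is a table $\gamma=(\gamma_{k,\ell})$ of nonnegative numbers, chosen independently of $f$.

**Algorithm (CCD).** For $k=0,\dots,K-1$ and $\ell=1,\dots,p$, set $i=pk+\ell-1$ and
$$x_{i+1}^{(\ell)}=x_i^{(\ell)}-\frac{\gamma_{k,\ell}}{L_\ell}\nabla^{(\ell)}f(x_i),\qquad x_{i+1}^{(m)}=x_i^{(m)}\quad(m\ne\ell).$$

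We call $h_i=\gamma_{k,\ell}$ the size of step $i$, and we put $N=pK$. The worst case is
$$\mathcal W(\gamma)=\sup\frac{f(x_N)-f(x_*)}{\|x_0-x_*\|_{\mathbf L}^2},$$
where the supremum is over $f\in\mathcal F^{\rm coord}_{0,\mathbf L}$, minimizers $x_*$ and points $x_0\ne x_*$. This is Setting INIT of [6].

As in [6, Theorem 3.1], the substitution $x^{(\ell)}\mapsto\sqrt{L_\ell}\,x^{(\ell)}$ shows that $\mathcal W(\gamma)$ does not depend on $\mathbf L$. We take $\mathbf L=(1,\dots,1)$ and denote the class by $\mathcal F$.

### 2.2 Interpolation conditions

We use two known results.

**Lemma 2.1** ([6, Lemma 2.2]). *If $f\in\mathcal F$, then for all $x,y$ and $\ell$,*
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla^{(\ell)}f(y)-\nabla^{(\ell)}f(x)\|^2 .$$

**Theorem 2.1** ([12]). *Let finitely many triples $(z_i,g_i,f_i)$ satisfy*
$$f_i\ge f_j+\langle g_j,z_i-z_j\rangle+\tfrac12\|g_i-g_j\|^2\quad\text{for all }i,j.$$
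*Then some $1$-smooth convex function $\Phi$ satisfies $\Phi(z_i)=f_i$ and $\nabla\Phi(z_i)=g_i$ for all $i$.*

**Remark 2.1.** If $\Phi$ is convex and $1$-smooth, and the linear maps $M_\ell$ satisfy $\|M_\ell\|\le1$, then $x\mapsto\Phi(z+\sum_\ell M_\ell x^{(\ell)})$ belongs to $\mathcal F$ for every $z$. The proof of (1) uses the case $M_\ell=I$.

## 3 Worst-case behavior of (CCD) under step-size tuning

We start with two lemmas. The first shows that, on a suitable function, only the largest step of each cycle contributes to progress.

**Lemma 3.1.** *Let $Q$ be a set of $q\ge1$ blocks, let $m_k=\max_{\ell\in Q}\gamma_{k,\ell}$, and let $M=\sum_k(1+m_k)$. Then $\mathcal W(\gamma)\ge q/(54M)$.*

*Proof.* Define
$$\Phi(X,Y)=\max_{a,b\ge0,\ a+b\le1}\Big(aX+bY-\tfrac12(a^2+b^2)\Big).$$
This function is convex and $1$-smooth, with minimum $0$ at the origin. Its gradient is the maximizer, which has the form $((X-\nu)_+,(Y-\nu)_+)$. Hence $\partial_X\Phi\in[0,1]$, and $\partial_X\Phi=0$ when $X\le Y-1$. The symmetric statements hold for $Y$.

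Suppose $q\ge2$ and put $n=\lfloor q/2\rfloor$. Take scalar blocks. Let $X$ be the sum of the first $n$ variables in $Q$, let $Y$ be the sum of the next $n$, and set $f=\Phi(X,Y)\in\mathcal F$.

In cycle $k$, the value $Y$ is fixed while the blocks of $X$ are updated. Any step that moves $X$ starts above $Y-1$, so it ends above $Y-1-m_k$. These $n$ steps together thus lower $\min(X,Y)$ by at most $1+m_k$. The same holds for the blocks of $Y$, so the whole run lowers $\min(X,Y)$ by at most $2M$.

Start the $2n$ variables at $R/n$, where $R=4M+\frac12$, and the others at zero. Since $\Phi\ge\min(X,Y)-\frac14$, we have $f(x_N)\ge R/2$. Also $\|x_0\|^2=2R^2/n$. Therefore $\mathcal W(\gamma)\ge n/(16M+2)\ge q/(54M)$.

If $q=1$, use $f=\Phi(X,0)\ge X-\frac12$ and start at $X=2M$. The run ends with $X\ge M+1$, so $\mathcal W(\gamma)\ge1/(4M)$. ∎

The second lemma exploits long steps. It adapts the one-sided Huber chain of Jung, Cho and Yun [5], which builds on [8]. The new feature is that each link is damped by at most two blocks.

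Select steps $i_1<\dots<i_r$, acting on blocks $\ell_1,\dots,\ell_r$, and choose any block $\ell_0$. Put $i_0=-1$ and $i_{r+1}=N$. Let $S_j(\ell)$ be the total size of the steps on block $\ell$ strictly between $i_{j-1}$ and $i_j$. Set
$$s_j=S_j(\ell_{j-1})+S_j(\ell_j)\quad(1\le j\le r),\qquad s_{r+1}=S_{r+1}(\ell_r).$$

**Lemma 3.2.** *There are $f\in\mathcal F$, with minimum $f(0)=0$, and a unit vector $x_0$ supported on block $\ell_0$, such that*
$$f(x_N)\ge\frac1{4(2+s_{r+1})}\prod_{j=1}^r\Big(\frac{h_{i_j}}{4+s_j}\Big)^2 .$$

The proof is in Appendix A.1.

### 3.1 Lower bound for constant and product step sizes

We call $\gamma$ a *product schedule* if $\gamma_{k,\ell}=a_k\gamma_\ell$ with $a_k,\gamma_\ell\ge0$. The setting of [6, Theorem 3.2] is $a_k\equiv1$.

**Theorem 3.1.** *For all $p\ge2$, $K\ge1$ and every product schedule,*
$$\mathcal W(\gamma)\ge\frac{p}{11000\,K}.$$

*Proof.* Sort the blocks by increasing $\gamma_\ell$ and let $\ell_0$ be the block of rank $\lfloor p/2\rfloor$. Let $Q^-$ contain $\ell_0$ and the blocks of lower rank, and let $Q^+$ contain $\ell_0$ and the blocks of higher rank. Then $|Q^-|\ge p/3$ and $q:=|Q^+|=\lceil p/2\rceil+1$.

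Put $m_k=a_k\gamma_{\ell_0}$ and sort these numbers as $m_{(1)}\ge\dots\ge m_{(K)}$. Let $n$ be the largest index with $m_{(n)}>32\sqrt{K/n}$, or $n=0$ if there is none. Then
$$\sum_{j>n}m_{(j)}\le32\sum_{j=1}^K\sqrt{K/j}\le64K .$$
If $n=0$, Lemma 3.1 applied to $Q^-$ gives $\mathcal W(\gamma)\ge p/(3\cdot54\cdot65K)$, which suffices.

Suppose $n\ge1$. For $\ell\in Q^+$, replace the argument $x^{(\ell)}$ of a function by $\sqrt{\gamma_{\ell_0}/\gamma_\ell}\,x^{(\ell)}$. This preserves membership in $\mathcal F$ and leaves block $\ell_0$ unchanged. In the rescaled variables, the step on block $\ell$ in cycle $k$ has size $m_k$. We may therefore apply Lemma 3.2 as if all blocks of $Q^+$ used the steps $m_k$.

Select the $q$ steps on $Q^+$ in each of the $n$ cycles with the largest $m_k$. Then $s_j=0$ between two selected steps of the same cycle, so at most $n$ of $s_1,\dots,s_r$ are nonzero. Moreover $\sum_{j\le r+1}s_j\le128K$. By the arithmetic–geometric mean inequality,
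$$\prod_{j\le r}(1+s_j/4)\le(1+32K/n)^n\le(64K/n)^n.$$
Each selected step satisfies $m_k/4\ge8\sqrt{K/n}$. Since $q\ge2$, Lemma 3.2 gives
$$\mathcal W(\gamma)\ge\frac1{520K}\left(\frac{(8\sqrt{K/n})^q}{64K/n}\right)^{2n}\ge\frac{64^{q-2}}{520K}\ge\frac{q-1}{520K}\ge\frac p{1040K}.\qquad∎$$

**Remark 3.1.** For $p=1$, every schedule is a product schedule, and silver steps beat $1/K$. Adding a second block already removes this possibility.

### 3.2 Lower bound for all schedules

**Theorem 3.2.** *There is an absolute constant $c>0$ such that, for all $p,K\ge1$ and every schedule,*
$$\mathcal W(\gamma)\ge c\,\min\Big\{\frac pK,\Big(\frac pK\Big)^{3/2}\Big\}.$$

*Proof.* As in the lower bounds for gradient descent [8, 13], we single out the largest steps. If they are few, we discard their blocks. If they are many, we link them by a chain.

Let $h_{(1)}\ge\dots\ge h_{(J)}$ be the steps larger than $200$. Put
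$$B=2\cdot10^5,\qquad a=p/1000,\qquad b_j=B\Big(\frac K{j+a}\Big)^{3/2}.$$
Choose $n\in\{0,\dots,J\}$ to maximize $\prod_{j\le n}h_{(j)}/b_j$. This maximum is at least $1$, and all partial sums of $\log(h_{(j)}/b_j)$ starting at $j=n+1$ are nonpositive. Since $h_{(j)}$ is nonincreasing, summation by parts gives
$$\sum_{j=n+1}^J(h_{(j)}-b_j)\le\sum_{j=n+1}^Jh_{(j)}\log\frac{h_{(j)}}{b_j}\le0 .$$
Consequently
$$\Sigma:=\sum_{j=n+1}^Jh_{(j)}\le 2BK^{3/2}(n+a)^{-1/2}.\tag{2}$$

*Case $n\le p/2$.* At least $p/2$ blocks carry none of the $n$ largest steps. For these blocks, Lemma 3.1 applies with
$$M\le201K+\Sigma\le201K+2BK^{3/2}a^{-1/2},$$
and the claim follows.

*Case $n>p/2$.* Apply Lemma 3.2 to the $n$ largest steps, taken in chronological order, with $\ell_0=\ell_1$. Put
$$\tau=K/n,\qquad \Lambda=\max\{200,\ 4.3B\tau^{3/2}\}.$$

We first bound the gaps. Let $k_j$ be the cycle of step $i_j$, with $k_0=0$ and $k_{n+1}=K-1$. Each sum $S_j(\cdot)$ occurring in $s_j$ has at most $k_j-k_{j-1}$ terms. Hence $\sum_{j\le n+1}s_j\le400K+2\Sigma$. We also have $\Lambda\ge200^{1/3}(B\tau^{3/2})^{2/3}=2\cdot10^4\tau$. With (2), this gives
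$$4+\frac1n\sum_{j\le n+1}s_j\le4+400\tau+4B\tau^{3/2}\le0.98\,\Lambda.\tag{3}$$

Next we bound the selected steps. The binomial series of $(1-t)^{-a-1}$ at $t=0.99$, together with $a\le n/500$, gives
$$\binom{n+a}n\le100^{a+1}\,0.99^{-n}\le100\cdot1.02^n.$$
Since $n!\le en(n/e)^n$, it follows that $\prod_{j\le n}(j+a)\le300n\,(1.02\,n/e)^n$. Now $(e/1.02)^{3/2}\ge4.3$ and $\prod_{j\le n}h_{(j)}\ge\max\{200^n,\prod_{j\le n}b_j\}$. Thus
$$\prod_{j\le n}h_{(j)}\ge(300n)^{-3/2}\Lambda^n .$$

By (3), we have $\prod_{j\le n}(4+s_j)\le(0.98\Lambda)^n$ and $2+s_{n+1}\le n\Lambda$. Lemma 3.2 yields
$$\mathcal W(\gamma)\ge\frac{0.98^{-2n}}{4n\Lambda\,(300n)^3}\ge c'\,\frac n\Lambda$$
for an absolute constant $c'>0$. As $n>p/2$, the right-hand side is at least $c\min\{p,(p/K)^{3/2}\}$. ∎

### 3.3 Lower bound for schedules without very short steps

Long-step schedules such as the silver schedule use only steps of size at least $1$. With many blocks, all such schedules are far slower than $1/K$. It is enough to bound certain sums of steps from below.

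**Theorem 3.3.** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Let $p\ge3$, and split the blocks into three consecutive groups $Q_0,Q_1,Q_2$, each of size at least $\lfloor p/3\rfloor$. Suppose that*
$$\sum_{\ell\in Q_\kappa}\gamma_{k,\ell}\ge\sigma\ge C_0\qquad\text{for all }k\text{ and }\kappa .$$
*Then, for every $K\ge1$,*
$$\mathcal W(\gamma)\ge c_0\,p\,K^{-C_0/\sigma}.$$

The proof is in Appendix A.2. It prescribes a path along which the objective decreases slowly while the distance to the minimizer grows. The main part of the gradient is always placed on the two groups that are not being updated. The active group sees only the small gradient needed to follow the path, scaled inversely to its steps. Auxiliary coordinates pass the main part from one group to the next.

## 4 Tightness of the lower bounds

We compare a cycle with a full gradient step, following the approach of [2].

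**Lemma 4.1.** *Let $f\in\mathcal F$, and let one cycle with common step size $h\in(0,1]$ map $x$ to $x^+=x-h\tilde g$. Then*
$$f(x)-f(x^+)\ge\tfrac h2\|\tilde g\|^2,\qquad\langle\tilde g,x-x_*\rangle\ge f(x)-f(x_*)-ph\|\tilde g\|\,\|x-x_*\| .$$
*Moreover, $f(x)-f(x_*)\le\frac p2\|x-x_*\|^2$.*

*Proof.* The first inequality is the sum of the $p$ block descent inequalities.

For two points with difference $\Delta x$ and gradient difference $\Delta g$, adding Lemma 2.1 in both directions gives $\max_\ell\|\Delta g^{(\ell)}\|^2\le\langle\Delta g,\Delta x\rangle$. Hence
$$\max_\ell\|\Delta g^{(\ell)}\|\le\sum_m\|\Delta x^{(m)}\|\le\sqrt p\,\|\Delta x\|.$$
So $f$ is $p$-smooth, which proves the last claim.

All points of the cycle lie within distance $h\|\tilde g\|$ of $x$. The same estimate therefore gives $\|\tilde g-\nabla f(x)\|\le ph\|\tilde g\|$. The second inequality now follows from convexity. ∎

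**Theorem 4.1.** *Let $p,K\ge1$.*

*(a) The linear warm-up $\gamma_{k,\ell}=(k+1)/(pK)$ satisfies $\mathcal W(\gamma)\le10p/K$.*

*(b) The schedule $\gamma_{k,\ell}=\eta\in[1/p,1]$ satisfies $\mathcal W(\gamma)\le pK^{-1/(9p\eta)}$.*

*Proof.* Write $E_k=f(x_{pk})-f(x_*)$ and $R_k=\|x_{pk}-x_*\|$.

(a) Put $w_k=(k^2+k+2)/(pK)$ and $V_k=R_k^2+w_kE_k$. The cycle ending at $x_{pk}$ has step $h=k/(pK)$, and $w_k=w_{k-1}+2h$. Lemma 4.1 gives
$$R_k^2\le R_{k-1}^2-2hE_{k-1}+2ph^2\|\tilde g\|R_{k-1}+h^2\|\tilde g\|^2,\qquad E_k\le E_{k-1}-\tfrac h2\|\tilde g\|^2 .$$
Therefore
$$V_k-V_{k-1}\le2ph^2\|\tilde g\|R_{k-1}-\frac{hw_{k-1}}2\|\tilde g\|^2\le\frac{2p^2h^3}{w_{k-1}}R_{k-1}^2\le\frac{16k}{7K^2}V_{k-1},$$
where the last step uses $7k^2\le8(k^2-k+2)$. It follows that
$$V_K\le e^{16/7}V_0\le10(1+1/K)R_0^2.$$
Since $w_K\ge(K+1)/p$, we obtain $E_K\le10pR_0^2/K$.

(b) Put $\beta=p\eta\ge1$. We may assume $E_K>0$. Lemma 4.1 gives $E_k\le2\beta\|\tilde g\|R_k$, so
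$$R_{k+1}-R_k\le\eta\|\tilde g\|\le\frac{2(E_k-E_{k+1})}{\|\tilde g\|}\le4\beta R_k\log\frac{E_k}{E_{k+1}} .$$
Hence $R_kE_k^{4\beta}$ is nonincreasing. With $\delta_k=2E_k/(pR_0^2)\le1$, we get $R_k\le R_0\delta_k^{-4\beta}$.

The inequality $E_k-E_{k+1}\ge\eta E_k^2/(8\beta^2R_k^2)$ then gives $\delta_k-\delta_{k+1}\ge\delta_k^{2+8\beta}/(16\beta)$. By convexity, $\delta_k^{-(1+8\beta)}$ increases by at least $1/2$ per cycle. Thus $\delta_K\le(K/2)^{-1/(1+8\beta)}\le2K^{-1/(9\beta)}$. ∎

**Corollary 4.1.** *The following hold with absolute constants.*

1. *For $p\ge2$ and all $K$, the infimum of $\mathcal W$ over product schedules is $\Theta(p/K)$.*
2. *For $K\le p$, the infimum of $\mathcal W$ over all schedules is $\Theta(p/K)$.*
3. *For $5C_0/p\le\eta\le1$ and all $K$,*
$$c_0\,p\,K^{-5C_0/(p\eta)}\ \le\ \inf_{\gamma:\ \min\gamma_{k,\ell}\ge\eta}\mathcal W(\gamma)\ \le\ p\,K^{-1/(9p\eta)} .$$

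*Proof.* The warm-up is a product schedule, so the first two claims follow from Theorems 3.1, 3.2 and 4.1(a). For the third, note that $\lfloor p/3\rfloor\ge p/5$. Apply Theorem 3.3 with $\sigma=p\eta/5$, and Theorem 4.1(b). ∎

## 5 Conclusion

The comparison (1) with gradient descent underestimates the worst case of well-tuned CCD. The optimal order is $p/K$ among product schedules at every horizon, and among all schedules for $K\le p$. It is attained with steps no larger than $1/p$. Once all steps exceed a large multiple of $1/p$, no pattern of long steps recovers even the rate $1/K$.

The optimal rate over all schedules for $K\gg p$ remains open. Our results restrict the schedules that could reach $o(1/K)$. They must have unbounded steps (Lemma 3.1), must not be of product form (Theorem 3.1), and, for $p\ge3$, must contain steps of size $O(1/p)$ (Theorem 3.3).

## Appendix

### A.1 Proof of Lemma 3.2

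For $A\ge0$, let $\phi_A(t)=\max_{0\le a\le A}(at-2a^2)$. This function is convex, nonnegative and $\frac14$-smooth, and it vanishes for $t\le0$. Its derivative lies in $[0,A]$ and equals $A$ for $t\ge4A$.

Set $\Delta_0=1$ and $\theta_0=0$. For $1\le j\le r$, define
$$A_j=\frac{\Delta_{j-1}}{4+s_j},\qquad\Delta_j=h_{i_j}A_j,\qquad\theta_j=A_jS_j(\ell_j),$$
and let $A_{r+1}=\Delta_r/(2(2+s_{r+1}))$. Take distinct scalar coordinates $u_0,\dots,u_r$, with $u_j$ in block $\ell_j$. With the convention $u_{r+1}=0$, put
$$f=\sum_{j=1}^{r+1}\phi_{A_j}(u_{j-1}-u_j-\theta_{j-1}).$$
The difference operator has norm at most $2$, so $f$ is $1$-smooth and belongs to $\mathcal F$. Its minimum is $f(0)=0$. Start with $u_0=1$ and all other coordinates zero.

We claim that, for $1\le j\le r+1$, the iterate $x_{i_{j-1}+1}$ satisfies
$$u_{j-1}=\theta_{j-1}+\Delta_{j-1},\qquad u_j=\dots=u_r=0.$$
This holds for $j=1$. Assume it for some $j\le r$, and consider the iterates up to $x_{i_j}$.

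Term $j$ raises $u_j$ by at most $A_jS_j(\ell_j)=\theta_j$. Hence the later terms have zero gradient, and $u_{j+1},\dots,u_r$ stay at zero. Only term $j$ can lower $u_{j-1}$, and it does so by at most $A_jS_j(\ell_{j-1})$. The argument of term $j$ therefore stays at least $\Delta_{j-1}-A_js_j=4A_j$, so its derivative equals $A_j$ throughout. Thus $u_j=\theta_j$ before step $i_j$ and $u_j=\theta_j+\Delta_j$ after it, which proves the claim.

In the same way, the argument of the last term at $x_N$ is at least $\Delta_r-A_{r+1}s_{r+1}$. Hence
$$f(x_N)\ge A_{r+1}(\Delta_r-A_{r+1}s_{r+1})-2A_{r+1}^2=\frac{\Delta_r^2}{4(2+s_{r+1})}.$$
Since $\Delta_r=\prod_{j\le r}h_{i_j}/(4+s_j)$, the lemma follows. ∎

### A.2 Proof of Theorem 3.3

We use two parameters, an integer $T\ge2$ and a number $\varepsilon\in(0,\frac12]$. They are fixed in Steps 3 and 5. All constants hidden in $O(\cdot)$ are absolute. In particular, they do not depend on $T$ or $\varepsilon$.

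**Step 1: a reference path.** For $s\ge0$, put
$$E_s=(1-\varepsilon)^s,\qquad \alpha_s^2=\frac{E_s}{2^sT}.$$
Then $\frac14\le\alpha_{s+1}^2/\alpha_s^2\le\frac12$. *Stage* $s$ is the interval $[T(2^s-1),\,T(2^{s+1}-1))$, and $s(k)$ denotes the stage containing $k$.

Let $F$ decrease affinely from $E_s$ to $E_{s+1}$ over stage $s$. Let $\xi_s$ vanish before stage $s-1$, increase affinely from $0$ to $E_s$ over stage $s-1$, and equal $F$ afterwards. In particular, $\xi_0=F$ and $0\le\xi_s\le F$. With orthonormal vectors $v_s$, define
$$U_k=\sum_s\frac{\xi_s(k)}{\alpha_s}\,v_s\qquad(0\le k\le K).$$
These points lie in the finite-dimensional space $V=\operatorname{span}(v_0,\dots,v_{s(K)+1})$. For $s=s(k)$, we have
$$F(k)-F(k+1)=\varepsilon\alpha_s^2,\qquad F(k)\ge\tfrac T2\alpha_s^2,\qquad\|U_{k+1}-U_k\|^2\le2\alpha_s^2.\tag{4}$$
For the last bound, coordinate $s+1$ contributes $4\alpha_{s+1}^2=2(1-\varepsilon)\alpha_s^2$. The coordinates $m\le s$ contribute $\sum_{m\le s}\varepsilon^2\alpha_s^4/\alpha_m^2\le2\varepsilon^2\alpha_s^2$.

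**Step 2: gradients.** Write each $n\in\{0,\dots,3K\}$ as $n=3k+\kappa$ with $\kappa\in\{0,1,2\}$. Put $A_n=\alpha_{s(k)}$ and $b_n=A_nv_{s(k)}$, so that $\langle b_n,U_m\rangle=\xi_{s(k)}(m)$ for every $m$.

For $n<3K$, *phase* $n$ consists of the steps on $Q_\kappa$ in cycle $k$. Let $H_n\ge\sigma\ge1$ be their total size, and set
$$r_n=-\frac{U_{k+1}-U_k}{H_n},\qquad r_{-1}=r_{3K}=0 .$$
Index the three components of $V^3$ modulo $3$, and define $B_n\in V^3$ by
$$B_n^{[n-1]}=r_{n-1},\qquad B_n^{[n]}=r_n,\qquad B_n^{[n+1]}=b_n-r_{n-1}-r_n .$$
The components of $B_n$ sum to $b_n$, and $\|B_n\|=O(A_n)$ by (4).

We work with points $z=(y,u)\in\mathbb R^{3K+1}\times V^3$. With the standard basis $e_0,\dots,e_{3K}$ of the first factor, put
$$G_n=(A_ne_n,B_n),\qquad\rho_n=4\|G_n\|^2=O(A_n^2).$$

**Step 3: a curve.** We define $z(t)=(y(t),u(t))$ for $t\in[0,3K]$. Let $u(0)=(U_0,U_0,U_0)$. On $[n,n+1]$, where $n=3k+\kappa$, component $\kappa$ of $u$ moves affinely from $U_k$ to $U_{k+1}$, and the other two stay fixed. Put
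$$\lambda_n(t)=(1-|t-n|)_+,\qquad\nu(t)=F(t/3)-\tfrac12\sum_n\rho_n\lambda_n(t)^2 .$$

Let $t\in[j,j+1]\cap[0,3K]$, with $0\le j\le3K$, and let $k=\lfloor j/3\rfloor$. All components of $u(t)$ are within $\sqrt2A_j$ of $U_k$. Hence, for every $n$,
$$\nu(t)=F(k)+O(A_j^2),\qquad\langle B_n,u(t)\rangle=\langle b_n,U_k\rangle+O(A_nA_j).\tag{5}$$
On this interval, the two functions have Lipschitz constants $O(A_j^2)$ and $O(A_nA_j)$ respectively.

We can now fix absolute constants $T$ and $C_1>0$ such that, for all $n$ and $t$,
$$\nu(t)\ge0,\qquad\mu_n(t):=\nu(t)-\langle B_n,u(t)\rangle+C_1A_n^2\ge0.\tag{6}$$
The first inequality follows from (5) and $F(k)\ge TA_j^2/2$ when $T$ is large. For the second, there are two cases.

- If $s(k)\le s(\lfloor n/3\rfloor)-2$, then $\langle b_n,U_k\rangle=0$ and $A_n\le A_j$. A large $T$ again suffices.
- Otherwise $A_j\le2A_n$. Since $\langle b_n,U_k\rangle\le F(k)$, a large $C_1$ suffices.

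Let $\chi(t)=\min\{1,(2-|t|)_+\}$ and define
$$y_n(t)=\frac{\chi(t-n)}{A_n}\big(\mu_n(t)+\rho_n\lambda_n(t)\big).$$
Taking $j=n$ in (5), where $\langle b_n,U_k\rangle=F(k)$, gives $\mu_n(n)=O(A_n^2)$. On $|t-n|\le2$, every relevant $A_j$ is within a factor $2$ of $A_n$. So on that window both $\mu_n$ and its Lipschitz constant are $O(A_n^2)$. Hence $y_n$ is $O(A_n)$-Lipschitz.

It follows that, for an absolute constant $C_2\ge1$ and all $t,t'\in[n,n+1]$,
$$\|y(t')-y(t)\|^2\le C_2A_n^2(t'-t)^2,\qquad\operatorname{supp}\big(y(t')-y(t)\big)\subset\{n-1,\dots,n+2\}.\tag{7}$$

**Step 4: a smooth convex function.** Put $P_n(z)=\langle G_n,z\rangle-C_1A_n^2$ and consider the smoothed maximum
$$\Psi(z)=\max_{\lambda\ge0,\ \sum_n\lambda_n\le1}\ \sum_n\Big(\lambda_nP_n(z)-\tfrac12\rho_n\lambda_n^2\Big).$$
By construction,
$$P_n(z(t))-\rho_n\lambda_n(t)=\nu(t)-(1-\chi(t-n))\mu_n(t).$$
By (6), this is at most $\nu(t)$, with equality whenever $\lambda_n(t)>0$. Also $\nu(t)\ge0$ and $\sum_n\lambda_n(t)=1$. These are the optimality conditions of the maximization. So $\lambda(t)$ is the maximizer at $z(t)$, and
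$$\Psi(z(t))=F(t/3).$$

Let $z_*=(y(0),-u(0))$. We check that $P_n(z_*)\le0$ for all $n$.

- For $n\ge2$, this follows from $y_n(0)=0$ and $\langle B_n,u(0)\rangle=\langle b_n,U_0\rangle\ge0$.
- For $n\le1$, we have $P_n(z_*)=P_n(z(0))-2$. Moreover $P_n(z(0))\le\nu(0)+\rho_0=2-\nu(0)\le2$.

Hence the maximizer at $z_*$ is $\lambda=0$, and $\Psi(z_*)=0$.

Take any two points $z,z'$ among $z_*$ and the $z(t)$, with maximizers $\lambda,\lambda'$. Put $g=\sum_n\lambda_nG_n$ and $g'=\sum_n\lambda_n'G_n$. Strong concavity in $\lambda$ gives
$$\Psi(z)-\Psi(z')-\langle g',z-z'\rangle\ge\tfrac12\sum_n\rho_n(\lambda_n-\lambda_n')^2\ge\tfrac12\|g-g'\|^2.\tag{8}$$
The last inequality holds by Cauchy–Schwarz, because $\lambda-\lambda'$ has at most four nonzero entries.

Define $t_0=0$, and $t_{i+1}=t_i+h_i/H_n$ when step $i$ belongs to phase $n$. Phase $n$ then covers $[n,n+1]$, and $t_N=3K$. By (8) and Theorem 2.1, there is a $1$-smooth convex function $\Phi$ with minimum $\Phi(z_*)=0$ such that
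$$\Phi(z(t_i))=F(t_i/3),\qquad\nabla\Phi(z(t_i))=\sum_n\lambda_n(t_i)G_n .$$
For a step $i$ in phase $n=3k+\kappa$, this gradient has two properties:

- Its $y$-part, denoted by $w_i$, is supported on $\{n,n+1\}$.
- Component $\kappa$ of its $u$-part equals $r_n$, because $B_n^{[n]}=B_{n+1}^{[n]}=r_n$.

**Step 5: CCD follows the curve.** Fix $\varepsilon=12C_2/\sigma$ and $C_0=24C_2$, so that $\varepsilon\le\frac12$.

Consider a step $i$ in phase $n$ with $h_i>0$. Put $\delta=h_i/H_n$ and $d_i=y(t_{i+1})-y(t_i)$. Convexity of $\Phi$ and (4) give
$$-\tfrac13\delta\varepsilon A_n^2\ \ge\ \langle w_i,d_i\rangle+\delta\langle r_n,U_{k+1}-U_k\rangle\ \ge\ \langle w_i,d_i\rangle-\frac{2\delta A_n^2}{H_n}.$$
Since $2/H_n\le\varepsilon/6$, we obtain $\pi_i:=-\langle w_i,d_i\rangle\ge\delta\varepsilon A_n^2/6$.

Define $a_i=d_i/\sqrt{h_i\pi_i}$. If $h_i=0$, set $a_i=d_i=0$. In both cases, (7) gives
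$$-h_i\langle a_i,w_i\rangle a_i=d_i,\qquad\|a_i\|^2\le\frac{6C_2}{\varepsilon H_n}\le\frac12.\tag{9}$$

Give each block $\ell\in Q_\kappa$ the variables $(\zeta,\omega)\in\mathbb R^K\times V$, with one coordinate $\zeta_i$ for each step $i$ on that block. Let $M_\ell(\zeta,\omega)$ have $y$-part $\sum_i\zeta_ia_i$, and let its $u$-part be $\omega$ in component $\kappa$ and zero in the others.

Successive steps on one block are three phases apart. By (7), each coordinate of $y$ therefore lies in the supports of at most two of that block's vectors $a_i$. Thus
$$\Big\|\sum_i\zeta_ia_i\Big\|^2\le2\sum_i\zeta_i^2\|a_i\|^2\le\|\zeta\|^2,$$
and $\|M_\ell\|\le1$. By Remark 2.1,
$$f(x)=\Phi(Z(x)),\qquad Z(x)=z(0)+\sum_\ell M_\ell x^{(\ell)},$$
defines a function in $\mathcal F$.

Start CCD at $x_0=0$. We show by induction that $Z(x_i)=z(t_i)$. Step $i$, acting on block $\ell$ in phase $n$, changes $Z$ by $-h_iM_\ell M_\ell^\top\nabla\Phi(z(t_i))$. For any other step $i'$ on that block, the support of $a_{i'}$ avoids $\{n,n+1\}$ by (7), so $\langle a_{i'},w_i\rangle=0$. By (9), the $y$-part therefore changes by $d_i$. Component $\kappa$ of the $u$-part changes by $-h_ir_n=(h_i/H_n)(U_{k+1}-U_k)$. The new point is $z(t_{i+1})$, as required.

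**Step 6: the resulting bound.** We have shown that $f(x_N)=F(K)$. Since $T\ge2$, we have $2^{s(K)}\le K$. Since $\varepsilon\le\frac12$, we have $1-\varepsilon\ge4^{-\varepsilon}$. Hence
$$f(x_N)\ge(1-\varepsilon)^{s(K)+1}\ge\tfrac12K^{-2\varepsilon}.$$

Define $x_*^{(\ell)}=(0,-2U_0/|Q_\kappa|)$ for $\ell\in Q_\kappa$. Then $Z(x_*)=z_*$, so $x_*$ minimizes $f$ with value $0$. Because $\|U_0\|^2=T$ and $|Q_\kappa|\ge p/5$,
$$\|x_0-x_*\|^2=4T\sum_\kappa\frac1{|Q_\kappa|}\le\frac{60T}p .$$
As $2\varepsilon=C_0/\sigma$, we conclude that
$$\mathcal W(\gamma)\ge\frac p{120T}\,K^{-C_0/\sigma}.\qquad∎$$
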